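# Too Many Cooks Spoil the Broth: What Strategy Balancing Converges To, with Finitely and Infinitely Many Rollouts

Claude

*Autonomous unpublished manuscript*

## Abstract

Mesh Learning (Huang, Xu and Li, 2026) protects reasoning strategies in Reinforcement Learning with Verifiable Rewards (RLVR) by equalizing their average log-likelihood gains over a reference policy. Its existing analysis freezes the distribution inside each strategy. We let that distribution move and ask which policy is learned. We study the sampled algorithm on log-linear policies, with a constant step size and any fixed regularization strength. For every coupling kernel that can represent the reference policy conditioned on correctness, we prove that Mesh Learning **may delete correct trajectories but does not reweight the survivors**, up to a polylogarithmic cumulative error. On a prompt whose kernel satisfies a maximum principle, as tabular, strategy-block and shared-prefix kernels do, **nothing correct is deleted**: the policy converges to the conditioned reference with cumulative error $\Theta(\log T)$. Arbitrarily small violations of the principle can break this. The effect comes from sampling. With **infinitely many rollouts**, the tabular dynamics keep one trajectory per strategy and weight each strategy by that trajectory alone, which can suppress it exponentially.

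## 1 Introduction

RLVR gives all correct responses the same reward, yet training tends to concentrate on a few of them (Lochab et al., 2026; d'Aliberti et al., 2026). Huang et al. (2026) counter this with Mesh Learning. A coach elicits rollouts from each of $m$ strategies, and a regularizer equalizes the strategies' mean log-likelihood gains on the correct rollouts. The regularizer ignores a gain shared by all strategies, so it need not oppose accuracy.

Their guarantee, Proposition 1, concerns a deterministic approximation. It assumes that a full-support equilibrium exists and freezes the distribution within each strategy. Over long runs this distribution matters. RLVR sharpens it, and sharpening raises the mean log-likelihood gain just as extra probability mass does. This leads to our question: **what does Strategy-Balancing Regularization balance once the inside of a strategy can move?**

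The answer depends on whether the mean is sampled. An exact mean lets a strategy compensate for lost mass by sharpening. A mean over finitely many rollouts fluctuates whenever the gains inside a strategy differ, and the regularizer penalizes that fluctuation. It can therefore correct individual trajectories, but only when they are drawn. The main difficulty is to show that a rare correct trajectory is drawn before training buries it.

Our contributions are as follows.

➊ For arbitrary coupling across trajectories and prompts, we prove a dimension-free, finite-time bound on the distance to a *pruned* reference policy. It assumes neither an equilibrium nor frozen strategies.

➋ Under a maximum principle on the kernel, we prove convergence to the full conditioned reference at the exact cumulative rate. We also show that the principle cannot be relaxed to allow small violations.

➌ We solve the infinite-rollout tabular dynamics and show that the limits of long training and many rollouts do not commute.

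## 2 From Strategies Back to Trajectories

### 2.1 Policies and Kernels

Each prompt in a finite dataset has a finite trajectory set $\mathcal T$, divided into correct trajectories $\mathcal C$ and wrong ones $\mathcal W$. It is also partitioned into strategies $S_1,\dots,S_m$, with $m\ge2$ and $\mathcal C_i=\mathcal C\cap S_i\neq\emptyset$. Any such partition is allowed. We omit the prompt from the notation.

Given a full-support reference $\pi_0$ and features with $\|\phi_v\|\le R$, the policy is

$$\pi_\theta(v)\propto\pi_0(v)e^{x(v)},\qquad x(v)=\langle\theta,\phi_v\rangle .$$

The parameter $\theta$ is shared by all prompts. Taking $\phi_v$ to be the Fisher score at the reference makes $K_{uv}=\langle\phi_u,\phi_v\rangle$ the trajectory coupling kernel of Huang et al.

### 2.2 The Sampled Update

At step $t$ we draw a prompt uniformly. For each $i$ we draw a group of $n\ge2$ independent rollouts from $\pi_t(\cdot\mid S_i)$, so there are $G=mn$ rollouts. The regularizer needs a correct rollout in every group, so a group without one is discarded and redrawn. Below, "drawn" refers to accepted groups.

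Let group $i$ have $k_i$ correct rollouts, and let $\phi_i^+,\phi_i^-$ be the mean features of its correct and wrong rollouts. On-policy GRPO (Shao et al., 2024), with response-level ratios and advantages normalized within each group, moves along

$$f=\sum_i b_i(\phi_i^+-\phi_i^-),\qquad b_i=\sqrt{k_i(n-k_i)}/G .$$

Put $\beta=\sum_i b_i$. We call a step an *error step* if a wrong rollout is drawn. Then $\beta\in[1/G,1/2]$, and otherwise $\beta=0$.

Let $z_i$ and $z_i^{\rm ref}$ be the mean log-probabilities of the correct rollouts of group $i$ under $\pi_\theta$ and $\pi_0$. With $r_i=\langle\theta,\phi_i^+\rangle$, the regularizer of Huang et al. is

$$\ell(\theta)=D_{\rm KL}\big(\mathcal U_m\,\|\,\mathrm{softmax}(z-z^{\rm ref})\big)=\log\Big(\frac1m\sum_ie^{r_i}\Big)-\frac1m\sum_ir_i .$$

Its gradient is $\sum_i(p_i-1/m)\phi_i^+$, where $p=\mathrm{softmax}(r)$. Training starts from $\theta_0=0$ and follows

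$$\theta_{t+1}=\theta_t+\eta f_t-\eta\mu\nabla\ell_t(\theta_t).\tag{1}$$

Throughout, $\eta,\mu>0$ are constants with $\eta\mu R^2\le1/4$.

## 3 Theoretical Analysis

Theorem 1 covers general kernels. Theorem 2 identifies the limit under a maximum principle, and Proposition 3 shows why a condition is needed. Theorem 4 removes the sampling.

| Symbol | Meaning |
|---|---|
| $\pi^\star=\pi_0(\cdot\mid\mathcal C)$ | reference conditioned on correctness |
| $q_i=\pi(\cdot\mid\mathcal C_i)$ | law of a correct rollout of strategy $i$ |
| $a_i=\pi(\mathcal C_i\mid S_i)$ | success probability of strategy $i$ |
| $H$ | largest value of $\log(1/\pi_0(v))$ |
| $N$ | number of trajectories of a prompt |

### 3.1 Pruning Without Reweighting

We measure the distance to a pruned reference in relative terms within each strategy:

$$\Delta(\pi)=\min\Big\{1,\ \min_{\emptyset\ne A\subseteq\mathcal C}\ \max_i\ \frac1{\pi(S_i)}\sum_{v\in S_i}\big|\pi(v)-\pi_0(v\mid A)\big|\Big\}.$$

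The error probability is at most $\Delta$. If $\Delta<1$, the minimizing set $A$ meets every strategy, and every strategy has mass at least $e^{-H}/2$.

> **Theorem 1 (Pruning Without Reweighting).** Suppose there are a unit vector $\theta^\circ$ and $\gamma>0$ such that, on each prompt, $\langle\theta^\circ,\phi_v\rangle$ is constant on $\mathcal C$ and at least $\gamma$ smaller on $\mathcal W$. Let $\Gamma=H+\log(GT^2)+2\eta R^2$. Evaluating $\Delta$ on the prompt of step $t$,
> $$\mathbb E\sum_{t<T}\Delta(\pi_t)^2\le O(G^2)\Big(1+\frac{G\,\Gamma}{\eta\gamma^2}+\frac{\Gamma^2}{\eta\mu\gamma^2}\Big),$$
> where the implied constant is absolute.

The hypothesis holds exactly when the model can approximate $\pi^\star$ on all prompts at once. In particular, it holds for linearly independent features. The dimension does not appear in the bound, and the trajectory space enters only through $H$ and $\gamma$.

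Thus, for any fixed tolerance, all but $O(\log^2T)$ steps in expectation have small error, retain every strategy, and keep the reference proportions among the surviving trajectories. The proof is in Appendix A.

### 3.2 The Main Theorem of Exact Conditioning

Theorem 1 leaves open which trajectories survive. We settle this for a single prompt under the following condition.

> **Definition (Maximum Principle).** $K$ satisfies the maximum principle if there are numbers $\kappa_{vu}>0$, for $u\ne v$, such that every $\rho\in\mathbb R^{\mathcal T}$ with zero sum satisfies
> $$\rho(v)=\sum_{u\ne v}\kappa_{vu}\big(x(v)-x(u)\big)\quad\text{for all }v,\qquad x=K\rho .\tag{2}$$

In words, a trajectory that receives no update moves by a weighted average of the others' movements.

The condition holds whenever the trajectories are the leaves of a rooted tree with positive edge weights and $K_{uv}$ is the weight shared by the paths to $u$ and $v$ (Lemma 3). This covers the tabular kernel, kernels with one positively coupled block per strategy, and the kernel counting shared leading tokens. The tree need not agree with the coach's partition.

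> **Theorem 2 (Exact Conditioning).** Consider one prompt with $\mathcal W\ne\emptyset$ whose kernel satisfies the maximum principle. For every $n\ge2$ and every $\mu>0$, $\pi_t\to\pi^\star$ in probability. Almost surely, $\pi_t(\mathcal W)\to0$, only finitely many groups are redrawn, and
> $$\sum_{t<T}\|\pi_t-\pi^\star\|_1=\Theta(\log T).$$

The limit does not depend on $\mu$, $n$ or the partition. Although the regularizer compares only $m$ averages, it restores the reference ratio of every pair of correct trajectories. By contrast, the optimum under a fixed reverse KL penalty keeps wrong answers with positive probability. The proof is in Appendix B.

### 3.3 Why the Kernel Matters

> **Proposition 3 (Deletion).** For every $n$ and all admissible $\eta,\mu$, the following hold.
>
> (a) Take one prompt with $\mathcal W\ne\emptyset$ and any $A\subseteq\mathcal C$ that meets every strategy. There are two-dimensional features satisfying the hypothesis of Theorem 1 for which $\pi_t\to\pi_0(\cdot\mid A)$ with positive probability.
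>
> (b) For every $\varepsilon>0$ there is an instance satisfying (2) with all $\kappa_{vu}\ge-\varepsilon$ in which, with positive probability, some correct trajectory is never drawn and its probability tends to zero.

Part (a) shows that every pruning allowed by Theorem 1 can occur. Part (b) shows that zero is the right sign boundary in Theorem 2. In both examples, the update that suppresses a wrong trajectory suppresses a correct one faster. The proof is in Appendix C.

### 3.4 Why Infinitely Many Rollouts Fail

As $n\to\infty$,

$$z_i-z_i^{\rm ref}\to\log\frac{\pi(\mathcal C_i)}{\pi_0(\mathcal C_i)}+D_{\rm KL}\big(q_i\,\|\,\pi_0(\cdot\mid\mathcal C_i)\big).$$

The regularizer now sees only the sum of a mass term and a sharpening term. For the tabular kernel $K=I$, letting $n\to\infty$ and $\eta\to0$ in (1) gives

$$\dot x(v)=q_i(v)\big[B_i+\mu(\tfrac1m-p_i)\big]\ \ (v\in\mathcal C_i),\qquad \dot x(w)=-B_i\,\pi(w\mid S_i\cap\mathcal W)\ \ (w\in S_i\cap\mathcal W).\tag{3}$$

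Here $x(0)=0$, $B_i=\sqrt{a_i(1-a_i)}/m$, and $p$ is the softmax of $r_i=\mathbb E_{q_i}x$.

> **Theorem 4 (Template Collapse).** Suppose each strategy contains a wrong trajectory and has a unique $\pi_0$-most likely correct trajectory $\tau_i$. For every $\mu>0$, the flow (3) converges to
> $$\pi^\dagger=\pi_0\big(\cdot\mid\{\tau_1,\dots,\tau_m\}\big).$$
> Moreover, for each $\varepsilon>0$ there is $T_0$ with the following property. For every $T_1>T_0$, if $n$ is large enough and $\eta$ small enough, then with probability at least $1-\varepsilon$ the sampled algorithm has $\|\pi_t-\pi^\dagger\|_1\le\varepsilon$ whenever $T_0\le\eta t\le T_1$.

The two theorems assign very different masses to strategy $i$:

$$\text{finite }n:\quad\propto\sum_{v\in\mathcal C_i}\pi_0(v),\qquad\qquad n=\infty:\quad\propto\max_{v\in\mathcal C_i}\pi_0(v).$$

For example, take two strategies with equal correct mass under $\pi_0$. The first has one correct trajectory. The second has many phrasings, none carrying more than a fraction $2^{-L}$ of its correct mass. Every finite $n$ ends with equal shares, whereas $n=\infty$ leaves the second strategy less than $2^{-L}$.

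Subtracting the reference was meant to remove a bias against long trajectories. With exact means, such a bias returns whenever longer strategies have more phrasings. The proof is in Appendix D.

## 4 Related Work

**Collapse and its prevention.** Lochab et al. (2026) analyze winner-take-all dynamics and propose an objective whose optimum is uniform on correct responses. d'Aliberti et al. (2026) prove winner-take-all behavior for an idealized flow and show that replay keeps stored modes alive. The sharpening inside each strategy in Theorem 4 is this known mechanism. What is added here is its effect on the balance between strategies. Theorem 2 identifies the full limiting distribution of a sampled algorithm that has shared parameters and no replay buffer.

**The conditioned reference.** Khalifa et al. (2021) and Kruszewski et al. (2025) take $\pi^\star$ as an explicit target and train toward it using an estimated normalizer. The preprint arXiv:2612.38168 studies information projections of the base model and shows that GRPO misses them in a single-context tabular model. We show that Mesh Learning reaches $\pi^\star$ without being designed to do so.

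**Balance losses and proof tools.** Penalizing the spread of sampled log-ratios is the idea behind VarGrad (Richter et al., 2020) and trajectory balance (Whitammer et al., 2022). Hu et al. (2026) obtain rates for stochastic balance training under smoothness and gradient-domination type assumptions. Our proof must instead control a restoring force that vanishes on rare trajectories. Appendix A adapts the perceptron argument, with a comparator of logarithmic norm as in Ji and Telgarsky (2019). The electrical view of tree kernels is classical (Doyle and Snell, 1984).

## 5 Conclusion

With finitely many rollouts, Strategy-Balancing Regularization acts on individual trajectories. It preserves the proportions of those that survive, and under a maximum principle all correct ones survive. With exact means it protects only one template per strategy.

The results have limits. Features are fixed, groups without a correct rollout are redrawn, and we use the regularizer as Huang et al. define it, without their implementation's masking of coach tokens. Theorem 2 is asymptotic, and by Theorem 4 its burn-in cannot be uniform in $n$ and $\eta$. We report no experiments. A complete classification of the kernels that delete trajectories remains open.

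## Appendix A: Proof of Theorem 1

> **Proof Sketch.** One potential bounds both the number of errors and the total regularization loss. Resampling a single rollout then turns a small loss into near-constancy of the logits.

Write $\mathbb P_t,\mathbb E_t$ for conditioning on the past and the current prompt. Put $\psi(s)=\min(1,|s|)$ and $\operatorname{osc}r=\max_i r_i-\min_i r_i$. With $\ell_t=\ell_t(\theta_t)$, define

$$\epsilon_t=\mathbb P_t(\beta_t>0),\qquad \zeta_t=\epsilon_t+\mathbb E_t\min(1,\ell_t).$$

### A.1 Preparation

**Lemma 1.**

(a) $\|\nabla\ell\|^2\le2R^2\ell$. If $\ell(\theta')=0$, then $\langle\nabla\ell(\theta),\theta-\theta'\rangle\ge\ell(\theta)$ and
$$\|\theta-\eta\mu\nabla\ell(\theta)-\theta'\|^2\le\|\theta-\theta'\|^2-\eta\mu\,\ell(\theta).$$

(b) $\min(1,\ell)\ge\psi(\operatorname{osc}r)^2/(13m)$.

(c) The groups are independent, and given $k_i$ the correct rollouts are i.i.d. with law $q_i$. A wrong $w\in S_i$ is drawn with probability at most $n\pi(w\mid S_i)$. Also $\max_i(1-a_i)\le\epsilon_t\le n\sum_i(1-a_i)$.

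*Proof.* (a) The Hessian of $\ell$ is the covariance of $\phi_i^+$ under $p$. So $\ell$ is nonnegative, convex and $R^2$-smooth. This gives the first two claims, and expanding the square gives the third.

(b) Center $r$ to have mean zero. Then $e^\ell=1+\frac1m\sum_i(e^{r_i}-1-r_i)$. Some $|r_i|$ is at least $\operatorname{osc}r/2$, and $e^s-1-s\ge\psi(s)^2/3$. Hence $e^\ell\ge1+\psi(\operatorname{osc}r)^2/(12m)$. Take logarithms.

(c) Acceptance depends only on the $k_i$, which gives the first claim. Fixing one rollout to be wrong can only lower the acceptance probability. This gives the bound for $w$ and the upper bound on $\epsilon_t$. Finally, an accepted group is all correct with probability $a_i^n/(1-(1-a_i)^n)\le a_i$. ∎

### A.2 Step 1: Bounding Errors and Loss

On $S_i$, the logit $x_t(v)$ differs by a constant from $\log[\pi_t(v\mid S_i)/\pi_0(v\mid S_i)]$. This log-ratio is at most $H$. By Lemma 1(c), the probability that some wrong rollout at step $t$ has log-ratio below $-s$ is at most $Ge^{-s}$. Take $s=\log(GT^2)$. With probability at least $1-1/T$,

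$$\langle f_t,\theta_t\rangle\le\beta_t(H+s)\qquad\text{for all }t<T .$$

Put $\theta'=(2\Gamma/\gamma)\theta^\circ$. Then $\ell_t(\theta')=0$, $\langle f_t,\theta'\rangle\ge2\Gamma\beta_t$, and $\|f_t\|^2\le4R^2\beta_t^2\le2R^2\beta_t$. On the event above, Lemma 1(a) gives

$$\begin{aligned}\|\theta_{t+1}-\theta'\|^2-\|\theta_t-\theta'\|^2&\le2\eta\beta_t(H+s-2\Gamma)-2\eta\mu\ell_t+4\eta^2R^2\beta_t+4\eta^2\mu^2R^2\ell_t\\&\le-2\eta\Gamma\beta_t-\eta\mu\ell_t .\end{aligned}$$

Summing shows that, with probability at least $1-1/T$,

$$\eta\sum_{t<T}\beta_t\le\frac{2\Gamma}{\gamma^2},\qquad\sum_{t<T}\ell_t\le\frac{4\Gamma^2}{\eta\mu\gamma^2}.\tag{4}$$

Since $\beta_t\ge1/G$ at error steps,

$$\mathbb E\sum_{t<T}\zeta_t\le2+\frac{2G\Gamma}{\eta\gamma^2}+\frac{4\Gamma^2}{\eta\mu\gamma^2}.\tag{5}$$

### A.3 Step 2: From Averages to Trajectories

Fix a step. Let $X_{i1},\dots,X_{in},X_i'$ be independent copies of $x(v)$ with $v\sim q_i$, independent across $i$. Let $r_i$ be the mean of the $X_{ij}$, and put $\Lambda^2=\mathbb E\,\psi(\operatorname{osc}r)^2\le1$.

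This is the law of $r$ given $\beta_t=0$. Lemma 1(b) therefore gives

$$\Lambda^2\le(1-\epsilon_t)\Lambda^2+\epsilon_t\le13m\,\zeta_t .$$

Replacing $X_{ij}$ by $X_i'$ changes $r_i$ by $(X_i'-X_{ij})/n$. It leaves the other means and the joint law unchanged. Since $\psi$ is subadditive, $\psi((X_i'-X_{ij})/n)$ has $L^2$ norm at most $2\Lambda$. Summing over $j$ and then passing from $r_i$ to $r_1$ gives

$$\|\psi(X_i'-r_1)\|_{L^2}\le(2n+1)\Lambda .$$

The variable $r_1$ is independent of every $X_i'$. So some value $\bar x$ of $r_1$ satisfies $\sum_i\mathbb E_{q_i}\psi(x-\bar x)^2\le m(2n+1)^2\Lambda^2$.

### A.4 Step 3: Constructing the Surviving Set

Let $A=\{v\in\mathcal C:|x(v)-\bar x|<1\}$ and $g=e^{\bar x-x}\mathbf 1_A$. On $\mathcal C$ we have $|g-1|\le2\psi(x-\bar x)$. Hence, for every $i$,

$$\mathbb E_{\pi(\cdot\mid S_i)}|g-1|\le\chi:=\epsilon_t+2\sqrt m\,(2n+1)\Lambda .$$

Suppose $\chi\le1/2$. Then $A\neq\emptyset$, $|\mathbb E_\pi g-1|\le\chi$, and $\pi_0(\cdot\mid A)=\pi g/\mathbb E_\pi g$. It follows that $\Delta\le2\chi/(1-\chi)\le4\chi$. This bound is trivial when $\chi>1/2$. Thus $\Delta^2\le O(G^2)\zeta_t$, and (5) proves the theorem. ∎

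**Remark on the hypothesis.** If it holds, then $\pi_{s\theta^\circ}\to\pi^\star$ as $s\to\infty$. Conversely, suppose $\pi_\theta$ is sufficiently close to $\pi^\star$ on all prompts. The projection of $\theta$ onto the span of within-prompt differences of correct features is then small, while all correct-minus-wrong logit gaps are large. Removing that projection and normalizing gives $\theta^\circ$.

## Appendix B: Proof of Theorem 2

> **Proof Sketch.** Events much rarer than $\zeta_t$ occur only finitely often. This restricts which trajectories can be pushed down. By the maximum principle, a trajectory at the top then stays there. A correct trajectory left outside would eventually be far likelier than the wrong trajectory being drawn, which is a contradiction.

Constants $c,C>0$ may depend on the instance and on $n,\eta,\mu$, but not on time. "Late" means after an almost surely finite random time.

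### B.1 Step 0: Charges, Depths and a Budget

Each update is a zero-sum combination of features. Let $\rho_t$ be the vector of cumulative coefficients, so that $x_t=K\rho_t$. Say that $v$ is *lowered* at step $t$ if $\rho_{t+1}(v)<\rho_t(v)$. A wrong trajectory is lowered exactly when it is drawn, and its coefficient never increases. A correct $v\in S_i$ can be lowered only if it is drawn and $p_i>1/m$.

Define

$$M_t=\eta\sum_{s<t}\beta_s=-\sum_{w\in\mathcal W}\rho_t(w),\qquad h_t=1+\sqrt{M_t},$$

$$d_t(v)=\max_u x_t(u)-x_t(v),\qquad D_t=\max_vd_t(v).$$

We call $d_t(v)$ the *depth* of $v$. One step changes each depth by at most a constant $C_0$.

**Lemma 2 (Budget).** For one prompt with $\mathcal W\ne\emptyset$ and arbitrary features, $\|\theta_t\|\le2RM_t$ and $M_t\to\infty$ almost surely. For every $c>0$, $\mathbb E\sum_te^{-ch_t}\zeta_t<\infty$. Consequently, events whose conditional probabilities are at most $Ce^{-ch_t}\zeta_t$ occur finitely often.

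*Proof.* Apply Lemma 1(a) with $\theta'=0$, and use $\|\eta f_t\|\le2R(M_{t+1}-M_t)$. Induction gives

$$\|\theta_t\|^2+\eta\mu\sum_{s<t}\ell_s\le4R^2M_t^2 .$$

While $M_t\le j$, the parameter is bounded, so $\epsilon_t$ is bounded below. Each error step adds at least $\eta/G$ to $M_t$. Hence $M_t\to\infty$.

Let $Z_t=\mathbf 1\{\beta_t>0\}+\min(1,\ell_t)$. The displayed bound gives $\sum_{s\le t}Z_s\le C(1+M_t)^2$. Grouping steps by $\lfloor M_t\rfloor$,

$$\sum_te^{-ch_t}Z_t\le C\sum_{j\ge0}(j+2)^2e^{-c\sqrt j}<\infty .$$

Take expectations, and apply Borel–Cantelli for the last claim. ∎

**Lemma 3 (Tree Kernels).** The tree kernels of Section 3.2 satisfy the maximum principle.

*Proof.* Regard the edge weights as resistances, and inject current $\rho(v)$ at each leaf $v$. The potential at the leaves, relative to the root, is $x=K\rho$. Since $\rho$ has zero sum, the potential is harmonic at every other node. At the parent of $v$ it is therefore an average of all leaf potentials, with strictly positive hitting probabilities as weights. Ohm's law on the edge above $v$ gives (2). ∎

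**Lemma 4 (Depths).** Under the maximum principle, there is $\alpha\in(0,1]$ such that:

(a) $cM_t\le D_t\le CM_t$, and $d_t(w)\ge\alpha D_t$ for every wrong $w$. In particular, some correct trajectory has depth zero.

(b) $d_t(v)\le(1-\alpha)D_t+C\max(0,-\rho_t(v))$ for every $v$.

(c) For $s\le t$, either $d_t=d_s$, or $d_t-d_s$ is maximized at a trajectory lowered during $[s,t)$.

*Proof.* Let $\kappa_v=\sum_u\kappa_{vu}$ and $\alpha=\min_{u\ne v}\kappa_{vu}/\kappa_v$. Identity (2) reads

$$d_t(v)=\sum_{u\ne v}\frac{\kappa_{vu}}{\kappa_v}\,d_t(u)-\frac{\rho_t(v)}{\kappa_v}.$$

Unless $v$ is itself deepest, the average gives weight at least $\alpha$ to depth $D_t$. Since $\rho_t(w)\le0$, this proves $d_t(w)\ge\alpha D_t$. Unless $d_t(v)=0$, it gives weight at least $\alpha$ to depth zero, which proves (b). Summing the identity over $\mathcal W$ gives $M_t\le CD_t$, and Lemma 2 gives $D_t\le CM_t$.

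For (c), apply (2) to $\rho_t-\rho_s$. At a minimizer of a nonconstant $x_t-x_s$, the right side is strictly negative. ∎

By (2), $\rho\mapsto K\rho$ is injective from zero-sum vectors to functions modulo constants. The dimensions agree, so it is bijective, and some $\theta$ has logits $\mathbf 1_{\mathcal C}$ plus a constant. Theorem 1 therefore applies. Borel–Cantelli in (4) along $T=2^j$, and Fatou's lemma in (5), give almost surely

$$M_T=O(\log T),\qquad\liminf_t\zeta_t=0 .\tag{6}$$

### B.2 Step 1: A Lower Bound on Activity

Let $o_i$ be a correct trajectory of least depth in $S_i$. Then $\min_i d_t(o_i)=0$ and $q_i(o_i)\ge c$. Put

$$\sigma_t=\max_id_t(o_i),\qquad\lambda_t=\min\{d_t(v):d_t(v)\ge1\},$$

with $\min\emptyset=\infty$. Let $\bar d_i$ be the mean depth of the correct rollouts of group $i$. Then $p=\mathrm{softmax}(-\bar d)$ and $\operatorname{osc}r=\operatorname{osc}\bar d$. We claim that

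$$\mathbb E_t\min(1,\ell_t)\ge c\,\psi(\sigma_t)^2,\qquad\mathbb E_t\min(1,\ell_t)\ge c\,e^{-d_t(v)}\psi(d_t(v))^2\quad(v\in\mathcal C).\tag{7}$$

With probability at least $c$, every correct rollout of every group $i$ equals $o_i$. Then $\operatorname{osc}\bar d=\sigma_t$. By Lemma 1(b), this proves the first bound, and also the second when $\sigma_t\ge d_t(v)/(2n)$.

Otherwise, let $v\in S_i$ and pick $j\ne i$. With probability at least $ce^{-d_t(v)}$, group $i$ contains $v$ and all correct rollouts of group $j$ equal $o_j$. Then $\bar d_i-\bar d_j\ge d_t(v)/(2n)$. This proves (7).

For wrong $w$, Lemma 1(c) gives $\epsilon_t\ge\pi_t(w)\ge ce^{-d_t(w)}$. Combining the two cases,

$$\zeta_t\ge ce^{-\lambda_t}.\tag{8}$$

### B.3 Step 2: Which Trajectories Are Lowered

At all late steps the following two rules hold.

- **(R1)** A correct trajectory that is lowered has depth at most $h_t$.
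- **(R2)** A wrong trajectory that is drawn has depth at most $\lambda_t+\sigma_t+h_t$.

*Proof of (R1).* Fix $j$ with $d_t(o_j)=0$. Suppose $v\in\mathcal C_i$ is lowered and $d_t(v)>h_t$. Then $\bar d_i\ge h_t/n$ and $p_i>1/m$. This forces two events.

- $E_1$: some group other than $j$ has $\bar d\ge h_t/n$. If $i\ne j$, take group $i$. If $i=j$, take a group with $p$-weight below $1/m$.
- $E_2$: group $j$ contains a correct rollout of depth at least $h_t/n-\log m$. Indeed, $e^{\bar d_j-\bar d_i}=p_i/p_j>1/m$.

The events concern different groups, so they are independent. Since $d_t(o_j)=0$, we have $\mathbb P_t(E_2)\le Ce^{-h_t/n}$.

With probability at least $c$, independently of $E_1$, all correct rollouts of group $j$ equal $o_j$. Together with $E_1$ this makes $\operatorname{osc}\bar d\ge1/n$. Hence $\mathbb P_t(E_1)\le C\zeta_t$. A violation thus has probability at most $Ce^{-h_t/n}\zeta_t$, and Lemma 2 applies.

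*Proof of (R2).* A wrong $w\in S_i$ is drawn with probability at most $n\pi_t(w)/\pi_t(o_i)\le Ce^{\sigma_t-d_t(w)}$. By (8), a violation has probability at most $Ce^{-h_t}\zeta_t$. Apply Lemma 2 again. ∎

Steps 3 and 4 are pathwise. They use $h_t=o(D_t)$ and the following consequence of Lemma 4(c).

Fix a window $[s,t)$. Let $s_v$ be one plus the last step in the window at which $v$ is lowered, or $s_v=s$ if there is none. Apply Lemma 4(c) to $[s_v,t)$. Either $d_t(v)=d_{s_v}(v)$, or some $u$ lowered in the window has $s_u>s_v$ and

$$d_t(v)\le d_t(u)+d_{s_v}(v)-d_{s_v}(u).\tag{9}$$

Since $s_u>s_v$, any chain of such inequalities involves at most $N$ trajectories.

### B.4 Step 3: The Top Set Only Grows

Consider a late window $[s,t)$ without error steps, where $t$ is an error step. Then $h=h_t$ is constant on $[s,t]$. Call $v$ *shallow* if $d_s(v)\le h+C_0$ or $v$ is lowered in the window.

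By (R1), each shallow $v$ has $d_{s_v}(v)\le h+C_0$. Iterating (9) gives $d_t(v)\le N(h+C_0)$.

Suppose that every $\mathcal C_i$ contains a shallow trajectory. Then $\sigma_t\le N(h+C_0)$. A wrong trajectory is drawn at step $t$, so (R2) and Lemma 4(a) give

$$\lambda_t\ge\alpha D_t-\sigma_t-h>N(h+C_0).\tag{10}$$

No depth lies in $[1,\lambda_t)$. Hence every shallow trajectory has depth below $1$ at time $t$.

By (6) and (7), there are arbitrarily late times with $\sigma<1$. Fix one, and let $t_1<t_2<\cdots$ be the error steps from then on. Put $A_k=\{v:d_{t_k}(v)<1\}$, which is a subset of $\mathcal C$ by Lemma 4(a).

The argument above shows that $A_1$ meets every $\mathcal C_i$. Now apply it inductively to the windows $[t_k+1,t_{k+1})$. Members of $A_k$ are shallow, and so are correct trajectories lowered at step $t_k$. Therefore $A_{k+1}$ contains $A_k$ and every correct trajectory lowered during $[t_k,t_{k+1})$.

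The sets $A_k$ stabilize at some $A$. Discard finitely many steps so that $A_1=A$. From $t_1$ on, only members of $A\cup\mathcal W$ are lowered.

### B.5 Step 4: The Top Set Is All of $\mathcal C$

Suppose $v^*\in\mathcal C\setminus A$. It is never lowered after $t_1$, so $\rho_t(v^*)$ is bounded below. By Lemma 4(b), at every error step $t\ge t_1$,

$$\lambda_t\le d_t(v^*)\le(1-\alpha)D_t+O(1).\tag{11}$$

By (10), $\lambda_{t_k}\to\infty$. So there are arbitrarily late error steps $t$ at which $\lambda_t\ge\lambda_{t_k}$ for all $t_k\le t$. Fix one and use the window $[t_1,t)$.

Let $w$ be a wrong trajectory lowered in this window, and let $t'=s_w-1$, which is an error step. Since $\sigma_{t'}<1$, (R2) gives

$$d_{s_w}(w)\le\lambda_{t'}+h_t+1+C_0,\qquad d_{s_w}(u)\ge\lambda_{t'}-C_0\quad(u\in\mathcal W).$$

Apply (9) to $w$. There are two cases.

- If $d_t(w)=d_{s_w}(w)$, or if $u\in A$ so that $d_t(u)<1$, then $d_t(w)\le\lambda_t+h_t+C$.
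- If $u\in\mathcal W$, then $d_t(w)\le d_t(u)+h_t+C$.

Following the chain gives $d_t(w)\le\lambda_t+N(h_t+C)$. The same bound holds on $A$, so it holds for every trajectory lowered in the window. Lemma 4(c), applied to the whole window, now gives

$$D_t\le D_{t_1}+\lambda_t+N(h_t+C).$$

With (11), this says that $\alpha D_t=O(h_t)$ along arbitrarily late times. That contradicts $h_t=o(D_t)$. Hence $A=\mathcal C$.

### B.6 Step 5: Convergence and Rate

Let $y_t$ be the projection of $\theta_t$ onto $V=\operatorname{span}\{\phi_u-\phi_v:u,v\in\mathcal C\}$. Equivalence of norms on $V$ gives $\|y_t\|\asymp\max_{v\in\mathcal C}d_t(v)$.

We have $\nabla\ell_t\in V$ and $\ell_t(\theta_t-y_t)=0$. Put $Y_t=\|y_t\|-\|y_t-\eta\mu\nabla\ell_t\|$. Lemma 1(a) yields

$$0\le Y_t\le C,\qquad2\|y_t\|Y_t\ge\eta\mu\ell_t,\qquad\|y_{t+1}\|\le\|y_t\|-Y_t+2R\eta\beta_t .\tag{12}$$

Thus $\|y_t\|$ grows only at error steps. At late error steps it is bounded by a constant, by Step 4. So there is a deterministic $C_1$ with $\|y_t\|\le C_1$ at all late times.

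On $\{\|y_t\|\le C_1\}$, every correct trajectory has probability at least $c$. Then (7), (12) and Lemma 1(c) give

$$\mathbb E_tY_t\ge c\|y_t\|,\qquad\epsilon_t\asymp\pi_t(\mathcal W),\qquad\pi_t(\mathcal W)\le\|\pi_t-\pi^\star\|_1\le C\big(\pi_t(\mathcal W)+\|y_t\|\big).\tag{13}$$

*Accuracy and redraws.* By Lemma 4(a), $\pi_t(\mathcal W)\le Ce^{-cM_t}\to0$. On $\{\|y_t\|\le C_1\}$, a redraw has probability at most $\sum_i(1-a_i)^n\le m\epsilon_t^2\le Ce^{-cM_t}\zeta_t$. By Lemma 2, there are finitely many.

*Convergence in probability.* Fix $s$. Let $I_t$ indicate that $\|y\|\le C_1$ throughout $[s,t]$. By (12) and (13), for some $c\in(0,1)$,

$$\mathbb E\big[I_{t+1}\|y_{t+1}\|\big]\le(1-c)\,\mathbb E\big[I_t\|y_t\|\big]+C\,\mathbb E\,\pi_t(\mathcal W).$$

The last term tends to zero, so $\mathbb E[I_t\|y_t\|]\to0$. The probability that $I_t=1$ for all $t\ge s$ tends to one as $s\to\infty$. Hence $\pi_t\to\pi^\star$ in probability.

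*Rate.* We use the conditional Borel–Cantelli law (Freedman, 1973). For uniformly bounded, nonnegative adapted variables, their sum and the sum of their conditional expectations almost surely converge or diverge together. When they diverge, their ratio tends to one.

This gives $\sum_{t<T}\epsilon_t\asymp M_T$. By (12), $\sum_{t<T}Y_t\le2RM_T$, so the same law and (13) give $\sum_{t<T}\|y_t\|=O(M_T)$. Therefore

$$\sum_{t<T}\|\pi_t-\pi^\star\|_1\asymp M_T .$$

The upper bound on $M_T$ is (6). For the lower bound, $\epsilon_t\ge ce^{-D_t}\ge ce^{-CM_T}$ for $t<T$. So $M_T\ge cTe^{-CM_T}$ for large $T$, which gives $M_T=\Omega(\log T)$. ∎

## Appendix C: Proof of Proposition 3

Let $E$ be a set of correct trajectories that contains no whole $\mathcal C_i$. Run (1) on $\mathcal T\setminus E$, and call this the *restricted run*. Along it, let $\xi_t<1$ be the probability that an unrestricted step from $\theta_t$ would draw from $E$.

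An unrestricted step conditioned to avoid $E$ is a restricted step. So the law of the unrestricted run, on the event that $E$ is never drawn, has density $\prod_t(1-\xi_t)$ with respect to the restricted run. If $\xi_t\le Ce^{-cM_t}\zeta_t$ at late times, Lemma 2 makes this density almost surely positive. The event then has positive probability, and almost sure properties of the restricted run hold on it.

**(a)** Let $E=\mathcal C\setminus A$. Set $\phi=(0,0)$ on $A$, $\phi=(-1,0)$ on $\mathcal W$, and $\phi=(-2,1)$ on $E$. The vector $\theta^\circ=(1,2)/\sqrt5$ satisfies the hypothesis of Theorem 1.

In the restricted run, $\nabla\ell_t=0$ and $\theta_t=(M_t,0)$. Hence $\xi_t\le Ce^{-2M_t}$ and $\zeta_t\ge ce^{-M_t}$, as required. Since $M_t\to\infty$, we get $\pi_t\to\pi_0(\cdot\mid A)$.

**(b)** We may take $\varepsilon$ small. Let $S_1=\{v_1,\tau,w\}$ and $S_2=\{v_2\}$, with $w$ the only wrong trajectory. Choose symmetric coefficients with $\kappa_{\tau v_1}=\kappa_{\tau v_2}=-\varepsilon$ and all others equal to $1$.

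At $\varepsilon=0$ these define the Laplacian of a connected graph. For small $\varepsilon$ that matrix remains positive definite on zero-sum vectors. Its pseudoinverse $K$ is then a Gram matrix satisfying (2).

Take $E=\{\tau\}$. In the restricted run $\rho_t(\tau)=0$, so

$$(1-2\varepsilon)\,x_t(\tau)=x_t(w)-\varepsilon x_t(v_1)-\varepsilon x_t(v_2).$$

Substituting this into (2) gives coefficients $\kappa_{vu}+\kappa_{v\tau}\kappa_{\tau u}/(1-2\varepsilon)>0$ on the other three trajectories. So Appendix B applies to the restricted run.

Measure depths from the top of those three trajectories. At late times, $v_1$ and $v_2$ have depth at most $C$, while $d_t(w)\ge cM_t$. Hence $d_t(\tau)\ge(1+2\varepsilon)d_t(w)-C$. It follows that

$$\xi_t\le Ce^{-d_t(\tau)}\le Ce^{-cM_t}\zeta_t,\qquad\pi_t(\tau)\to0 .\qquad∎$$

## Appendix D: Proof of Theorem 4

> **Proof Sketch.** Each strategy follows a fixed sharpening curve on its own clock. All clocks diverge, while the regularizer equalizes the mean logits. In the limit, each mean is the logit of one template.

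### D.1 Step 1: The Sharpening Curve

On $\mathcal C_i$, let $X(s)$ solve $X'=q$ with $X(0)=0$, where $q\propto\pi_0e^X$. Along (3), the restriction of $x$ to $\mathcal C_i$ is $X(s_i)$, where

$$\dot s_i=B_i+\mu(1/m-p_i),\qquad s_i(0)=0 .$$

Thus $r_i=F_i(s_i)$, with $F_i=\mathbb E_qX$.

Since $(\log(q(u)/q(v)))'=q(u)-q(v)$, both $q$ and $X$ are ordered like $\pi_0$ for $s\ge0$. For $v\ne\tau_i$, the quantity $\log(q(\tau_i)/q(v))$ starts positive and has derivative $q(\tau_i)-q(v)$, which is positive and increasing. So it tends to infinity.

Also $q(v)\le e^{-(X(\tau_i)-X(v))}$. Hence $\mathbb E_q|X-X(\tau_i)|$ is bounded and tends to zero. As $s\to\infty$,

$$q\to\delta_{\tau_i},\qquad F_i(s)-X(s)(\tau_i)\to0 .\tag{14}$$

Differentiation gives $F_i'=\|q\|^2+\operatorname{Cov}_q(q,X)$. The covariance is nonnegative because $q$ and $X$ are ordered alike. It is at most $\mathbb E_q|X-X(\tau_i)|$. Therefore $c\le F_i'\le C$ on $[0,\infty)$.

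### D.2 Step 2: Errors Vanish

If all clocks are nonnegative and $s_i=0$, then $r_i$ is minimal. So $p_i\le1/m$ and $\dot s_i\ge B_i>0$. The clocks therefore stay nonnegative. Correct logits are nonnegative and wrong logits are nonpositive, so $a_i\ge a_i(0)$.

Let $J_i(t)=\int_0^tB_i$ and $Z_i=\sum_{w\in S_i\cap\mathcal W}\pi_0(w)e^{x(w)}$. By (3) and Cauchy–Schwarz, $\dot Z_i\le-B_iZ_i/N$. Hence $1-a_i\le Ce^{-J_i/N}$, and

$$\int_0^\infty B_i^2\,dt\le C\int_0^\infty e^{-J/(2N)}\,dJ<\infty .$$

The function $B_i$ is Lipschitz in the logits, whose speed is bounded. So $B_i\to0$, and thus $a_i\to1$.

Finally, $\sum_is_i=\sum_iJ_i$. If this sum stayed bounded, all logits would stay bounded, contradicting $a_i\to1$. So it tends to infinity.

### D.3 Step 3: The Means Equalize

Put $\omega=\operatorname{osc}r$. Let $i$ maximize $r$ and $j$ minimize it. Then $p_i\ge1/m\ge p_j$ and $p_i-p_j\ge(1-e^{-\omega})/m$. For almost every $t$, the bounds on $F'$ give

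$$\dot\omega\le C\max_lB_l-c\,(1-e^{-\omega}).$$

Since every $B_l\to0$, it follows that $\omega\to0$.

Because $cs_i\le r_i\le Cs_i$ and $\sum_is_i\to\infty$, every clock diverges. By (14), each $q_i$ tends to $\delta_{\tau_i}$, and $x(\tau_i)-x(\tau_j)\to0$ for all $i,j$. Together with $a_i\to1$, this gives $\pi\to\pi^\dagger$.

### D.4 Step 4: Large Finite Groups

The increments of (1), divided by $\eta$, are bounded uniformly in $n$. By the law of large numbers, their $L^1$ distance to the vector field (3) is at most some $\delta_n\to0$, uniformly on bounded sets. That field is locally Lipschitz. The discrete Gronwall inequality gives

$$\mathbb E\max_{\eta t\le T_1}\|x_t-x(\eta t)\|\le C(T_1)\,(\delta_n+\eta),$$

where $C(T_1)$ is independent of $n$ and $\eta$.

Choose $T_0$ so that the flow stays within $\varepsilon/2$ of $\pi^\dagger$ after time $T_0$. Markov's inequality completes the proof. ∎
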